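# Electronic Commerce, Consumer Search and Multi-Shop Firms

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies price competition among firms that each run any number of shops, when consumers have unit demand and search non-sequentially. Sales to searching consumers are assumed strictly log-convex in a shop's price rank, as happens when consumers find shops independently and differ in search intensity. Within a firm, costlier shops have no fewer captive customers. There are four results. First, equilibrium exists, and in every equilibrium a firm's shops use non-overlapping price ranges. Second, the equilibrium price distributions are unique if there are two firms, or if all firms follow a common list of shop types, in which case they are given explicitly. Third, if physical shops are identical and a new shop does not displace others from consumers' samples, an entrant gains at least as much as any established firm from opening the first virtual shop, whatever the cost reduction. Fourth, when consumers find shops independently and firms choose how many identical shops to open, every equilibrium with pure opening decisions has the efficient total.

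**Key Words:** *Electronic Commerce, Search, Multi-Shop Firms, Price Dispersion*

**JEL Classification:** *C72, D43, D83, L13, L81, O33*

# 1 Introduction

The Internet made it cheap to open a shop, and one firm now often appears several times in a consumer's search, at different prices and with different costs. Mazón & Pereira (2001) pointed out what this changes in search theory. A firm must decide whether to compete for consumers who compare prices, and also through which shop. Their model has at most three shops and sequential search. In their footnote 11 they suggest that similar trade-offs, with mixed strategies, would arise if shopbots gave consumers samples of prices. They do not solve that case.

Four questions arise. Does a firm price its shops alike, or keep them apart? Do costs and ownership determine prices? Are established firms intrinsically more reluctant than new firms to sell on-line? Do firms open too many shops?

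The obstacle is that each firm randomizes over a vector of prices. Armstrong & Vickers (2025) showed that both uniform and segmented pricing occur in games of this kind. To compare firms' incentives, however, one must control all the equilibria of markets with unequal firms.

I do so for any number of firms and shops, with unit demand, under two assumptions. Sales to searching consumers are strictly log-convex in price rank, and a firm's costlier shops have no fewer captive customers.

The central result is that every equilibrium is segmented: a firm's shops use non-overlapping price ranges. Uniqueness follows for two firms with any shop types, and for any number of firms, of any sizes, that follow a common list of shop types.

These results rank the incentives to open the first virtual shop. Suppose that physical shops are identical and that a new shop does not displace others from consumers' samples. Then no established firm gains more than an entrant, however large the cost reduction. This contrasts with Mazón & Pereira's model, with elastic demand and sequential search, where a large cost reduction can put the established firm ahead.

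I do not prove uniqueness for three or more firms with different lists of shop types. The ranking of incentives does not need it, because it holds in all equilibria.

The model is set out in section 2 and its price equilibria in section 3. Section 4 turns to the opening of shops, section 5 to firms of unequal visibility, and section 6 to earlier work. The Appendix contains the proofs.

# 2 The Basic Model

This section defines the price game for a given set of shops. Section 4 adds an earlier stage in which shops are opened.

### (a) The Setting

There are $n$ firms selling a homogeneous good. Firm $i$ owns $m_i\ge1$ shops, indexed by $j$, and $N=\sum_i m_i$.

### (b) Consumers

Each consumer wants one unit and values it at $r$. ***Old*** consumers do not search: a mass $\kappa_{ij}\ge0$ can buy only at shop $(i,j)$. ***New*** consumers have mass $\lambda>0$. Each sees a random set of shops, with sets of equal size equally likely, and buys from the cheapest shop seen, if any.

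A shop's sales to new consumers therefore depend only on its price rank. Let $d_s$ be those of the $s$-th cheapest shop. I assume:

**(H.1)** $d_1>\dots>d_N>0$, and $d_s^2<d_{s-1}d_{s+1}$ for $1<s<N$.

The leading case is the ***Intensity*** model. A consumer of intensity $\theta\in(0,1)$ sees each shop independently with probability $\theta$, and $\theta$ has an arbitrary non-degenerate distribution. Then
$$d_s=\lambda\,E\big[\theta(1-\theta)^{s-1}\big],$$
and **(H.1)** follows from the Cauchy–Schwarz inequality.

### (c) Firms

Shop $(i,j)$ has marginal cost $c_{ij}\in[0,r)$. Its ***type*** is $(c_{ij},\kappa_{ij})$, and types are compared coordinate by coordinate.

**(H.2)** Each firm's shops are numbered so that $c_{ij}$ and $\kappa_{ij}$ are both non-decreasing in $j$.

This allows any mix of virtual shops of type $(c_v,0)$ and physical shops of type $(c_p,\kappa)$, with $c_v\le c_p$.

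Firms simultaneously choose a price in $[0,r]$ for each shop. Ties within a firm are ranked by shop number. Ties between firms are ranked by a uniformly drawn order of the firms.

Fix a firm's list of prices $q_1\le\dots\le q_m$. The expected sales to new consumers at these positions, $y_1>\dots>y_m$, do not depend on which shop occupies which position. If shops $j<j'$ occupy positions $k'>k$, respectively, exchanging them adds
$$(c_{ij'}-c_{ij})(y_k-y_{k'})+(\kappa_{ij'}-\kappa_{ij})(q_{k'}-q_k)\ge0$$
to profit. The gain is strict if both the types and the prices differ. Hence, after relabelling identical shops, every best response is ***ordered***: $p_{i1}\le\dots\le p_{im_i}$. From now on all price vectors are ordered.

### (d) Equilibrium

An ***Equilibrium*** is a Nash equilibrium in mixed strategies. No symmetry is imposed, and a firm may correlate its own prices in any way. A firm has an *atom* at $x$ if one of its shops charges $x$ with positive probability.

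Let $S_{ij}$ be the support of $p_{ij}$, and let $F_{ij}(p)=\Pr(p_{ij}<p)$. Let $X_i(p)$ be the number of firm $i$'s prices strictly below $p$, and put
$$t_i(p)=E\,X_i(p),\qquad R_i(p)=\sum_{l\ne i}X_l(p),$$
$$h_{ij}(p)=\kappa_{ij}+E\,d_{j+R_i(p)},\qquad g_{ij}(p)=(p-c_{ij})\,h_{ij}(p).$$
Ties with rivals aside, an ordered vector earns $G_i=\sum_jg_{ij}(p_{ij})$.

# 3 Equilibrium of the Basic Model

This section first describes all equilibria and then gives conditions for uniqueness. Assumptions **(H.1)** and **(H.2)** hold unless otherwise stated.

## 3.1 Segmentation

**Proposition 1:** An equilibrium exists. In every equilibrium:

**(i)** no firm has an atom below $r$, and at most one firm has an atom at $r$;

**(ii)** $\max S_{ij}\le\min S_{i,j+1}$ for all $i$ and all $j<m_i$;

**(iii)** every point of $S_{ij}$ maximizes $g_{ij}$ on $[0,r]$, and firm $i$ earns $\sum_j\max g_{ij}$. §

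A firm's dearer shop serves only those new consumers who missed its cheaper shops. They tend to search little, so its demand is less elastic. This intuition is circular, since it relies on rivals being segmented too. The proof breaks the circle by starting at $r$ and moving down. The elasticity ranking above a price forces segmentation at that price, which in turn forces the elasticity ranking slightly below it.

By **(ii)**, $F_{i,j+1}(p)>0$ implies $F_{ij}(p)=1$. Thus $X_i(p)$ takes at most two adjacent values, and the continuous function $t_i$ determines all of firm $i$'s price distributions:
$$F_{ij}=\min\{1,\max\{0,\,t_i-j+1\}\}.\tag{1}$$

The next result compares different firms.

**Proposition 2:** Let $i\ne l$ and $k\in\{0,1\}$. Suppose that the type of shop $(i,j)$ is no higher than that of shop $(l,j+k)$ whenever both exist. Then in every equilibrium $t_i\ge\min\{m_i,\,t_l-k\}$ on $[0,r]$. §

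For $k=0$ this says that a firm with lower costs and fewer captive customers charges stochastically lower prices, shop by shop.

## 3.2 Uniqueness

Given segmentation, the correlation among a firm's own prices affects no payoff. I call the equilibrium ***unique*** if the distributions $F_{ij}$ are unique.

Firms follow a ***common list*** if $(c_{ij},\kappa_{ij})=(c_j,\kappa_j)$ for all $i,j$. Their sizes are unrestricted. This covers identical shops. It also covers markets where every firm has one virtual shop and any number, possibly zero, of physical shops.

Let $M=\max_im_i$, and define
$$n_j=\#\{i:m_i\ge j\},\qquad U_j=\sum_i\min\{m_i,j\}.$$
Starting from $b_M=r$, define $v_j$ and $b_{j-1}$, for $j=M,\dots,1$, by
$$v_j=(b_j-c_j)(\kappa_j+d_{U_j})=(b_{j-1}-c_j)(\kappa_j+d_{U_{j-1}+1}).\tag{2}$$

**Proposition 3:** If firms follow a common list, the equilibrium is unique, and firm $i$ earns $v_1+\dots+v_{m_i}$. If $n_j=1$, the only $j$-th shop charges $r$. If $n_j\ge2$, all $j$-th shops use the distribution $F_j$ on $[b_{j-1},b_j]$ that solves
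$$(p-c_j)\Big[\kappa_j+\sum_{a=0}^{n_j-1}\binom{n_j-1}{a}F_j(p)^a\big(1-F_j(p)\big)^{n_j-1-a}\,d_{U_{j-1}+1+a}\Big]=v_j.\tag{3}$$
§

The market thus splits into price tiers, with at most one shop of each firm in a tier. For example, let $\theta$ be uniform, $\lambda=r=1$, all types $(0,0)$, and let three firms own 3, 2 and 1 shops. Three shops randomize on $[1/9,2/3]$, two randomize on $[2/3,1]$, and one charges 1.

When all shops have type $(c,\kappa)$, write $e_s=\kappa+d_s$ and $\rho_s=e_{s+1}/e_s$. By **(H.1)**, $\rho_s$ is increasing and below 1. Equation (2) becomes
$$v_j=v_{j+1}/\rho_{U_j}\ \text{ for } j<M,\qquad v_j=(r-c)\,e_{U_j}\ \text{ if at most one firm has more than } j \text{ shops}.\tag{4}$$

With two firms no common list is needed.

**Proposition 4:** If $n=2$, the equilibrium is unique. §

Log-convexity cannot be dropped.

**Proposition 5:** Let $d_1>\dots>d_N>0$, with $d_s^2>d_{s-1}d_{s+1}$ for some $s$. Then, for some ownership of $N$ identical shops without old consumers, the strategies of **Proposition 3** are not an equilibrium. §

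Strictness also matters. Suppose that all consumers have the same $\theta$, and that two firms own two shops each, all of type $(c,0)$. Then $g_{i2}=(1-\theta)g_{i1}$. It is an equilibrium for each firm to charge one price at both shops, drawn from the distribution $F$ with $(p-c)[1-F+F(1-\theta)^2]=(r-c)(1-\theta)^2$.

# 4 Incentives to Open Virtual Shops

In this section shops are opened, at a cost $K>0$ each, before prices are set. Opening decisions are public. Gains are stated gross of $K$.

## 4.1 The First Virtual Shop

Let $n\ge1$ old firms own $N$ physical shops of type $(c_p,\kappa)$, divided among them in any way. One virtual shop of type $(c_v,0)$ is opened, with cost reduction $\Delta_c=c_p-c_v\ge0$. I assume that it does not displace other shops from consumers' samples:

**(H.3)** Rank demands are $d_1,\dots,d_N$ before the opening and $d_1,\dots,d_{N+1}$ after it, and the longer sequence satisfies **(H.1)**.

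This holds in the Intensity model. Let $v_j$, $U_j$ and $M$ refer to the market before the opening, and define
$$w_M=(r-c_p)\,e_{N+1},\qquad w_j=w_{j+1}/\rho_{U_j+1},\qquad\beta=d_1/e_1\le1.$$
By (4), $w_j<v_j$ for all $j$.

**Proposition 6:** Assume **(H.3)**. Whichever price equilibria are played:

**(i)** a new firm that opens the virtual shop earns at least $\Delta_cd_1+\beta w_1$;

**(ii)** an old firm with $m_o$ physical shops that opens it gains at most
$$\Delta_cd_1+\beta w_1-(1-\beta)(v_1-w_1)-\sum_{j=2}^{m_o}(v_j-w_j).$$

Hence the new firm gains at least as much, and strictly more if $\kappa>0$ or $m_o\ge2$. §

The cost reduction enters both bounds in the same way, so the gap between the bounds does not shrink as $\Delta_c$ grows. With two firms the comparison extends to the second virtual shop.

**Corollary 1:** In the Intensity model, let one new firm and one old firm, with any number of identical physical shops, simultaneously decide whether to open one virtual shop each. If it is an equilibrium for only the old firm to open, it is also an equilibrium for only the new firm to open. §

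Without **(H.3)** the ranking can be reversed. Take two old firms with one shop each, $\kappa=\Delta_c=0$ and $\lambda=r-c_p=1$. Let three equal groups of consumers see one shop, two shops and all shops. Rank demands are $(5/6,1/6)$ before the opening and $(6/9,2/9,1/9)$ after it. By **Proposition 3**, a new firm earns $1/9$, while an old firm gains $3/9-1/6=1/6$. Here the old firm's second shop pushes its rival out of some samples, a form of Mazón & Pereira's *Market Penetration* effect.

## 4.2 The Number of Virtual Shops

Now let $n\ge2$ firms, initially without shops, simultaneously choose how many identical virtual shops to open. Use the Intensity model, and normalize $r-c_v=1$. Total surplus is $W(N)=\sum_{s\le N}(d_s-K)$. Let $N^*$ be its largest maximizer.

**Proposition 7:** In every subgame perfect equilibrium with pure opening decisions:

**(i)** the total number of shops maximizes $W$;

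**(ii)** if all intensities are at least $\theta_0>0$, every firm except possibly one opens fewer than $1+(\ln2)/\theta_0$ shops.

Such an equilibrium exists if $n=2$ or $n\ge N^*$. §

Fix $n$ and the distribution of $\theta$ as in **(ii)**, and let $K\to0$ along such equilibria. The number of shops grows without bound, but one firm owns almost all of them and prices almost all at $r$. The lowest margin in the market is $v_1/d_1$, which by (4) and **(ii)** stays bounded away from zero. Cheap shops therefore do not bring competitive prices in these equilibria.

# 5 Firm Asymmetry

Some firms are easier to find than others. Modify the Intensity model so that a consumer sees each shop of firm $i$ independently with probability $a_i(\theta)\in(0,1)$, where every $a_i$ is strictly increasing. Then
$$h_{ij}(p)=\kappa_{ij}+\lambda\,E\Big[a_i(1-a_i)^{j-1}\prod_{l\ne i}(1-a_l)^{X_l(p)}\Big].$$

**Proposition 8:** Under **(H.2)**, **Propositions 1** and **4** hold in this model. §

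# 6 Related Literature

The paper draws on three branches of the literature. The first is price dispersion. With single-shop firms the game is of the kind studied by Varian (1980) and Burdett & Judd (1983). Baye, Kovenock & de Vries (1992) show that Varian's model can have many equilibria, and Johnen & Ronayne (2021) obtain uniqueness for symmetric firms when some consumers compare exactly two prices. Salop (1977) uses dispersion within a firm to sort consumers. Ireland (2007) lets firms post several prices, Kuniavsky (2014) studies chains under sequential search, and Gottfries & Jarosch (2023) study wage posting by large employers.

The closest work is Armstrong & Vickers (2025). They allow general consideration patterns, relate uniform and segmented pricing to relative elasticities, and study symmetric brands, new brands and mergers. They also discuss uniqueness in a symmetric model. The notion of segmented pricing and its elasticity logic are theirs, and I claim no novelty for price tiers as a form of equilibrium among identical shops. To my knowledge, what is new here is that all equilibria are segmented for arbitrary numbers of firms and shops with unequal costs, together with the resulting uniqueness and adoption results.

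The second branch is auctions with affiliated signals. Rodriguez (1997) and McAdams (2007) rule out non-monotone equilibria of first-price auctions, and working inward from one end of the bid range is an idea from that literature. Their results do not apply directly here, because a bidder's types choose separately, whereas a firm's prices are linked by order constraints and may bunch. The proof of **Proposition 4** uses a non-crossing argument like that of Lizzeri & Persico (2000), and a piecewise structure like that of Siegel (2014).

The third branch is incentives to invest. **Proposition 6** is a search-market case in which the replacement effect of Arrow (1962) prevails. It compares each firm's gain with the status quo, unlike the pre-emption argument of Gilbert & Newbery (1982). For consumers of equal intensity, Butters (1977) finds efficient advertising, and Ireland (1993) and McAfee (1994) find one dominant firm. **Proposition 7** obtains counterparts for multi-shop firms and unequal intensities.

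# Appendix

Write $\delta_s=d_s-d_{s+1}$ and $Y_{il}=\sum_{k\ne i,l}X_k$. The firm subscript is dropped when it is clear.

Given all prices, call a ranking of the shops *admissible* if it respects prices and each firm's numbering. A *tie rule* is a Borel selection from the convex hull of the profit vectors of admissible rankings. The rule of section 2 is one. In an admissible ranking, shop $(i,j)$ has rank at least $j+R_i(p_{ij})$, with equality if no rival charges $p_{ij}$.

**Lemma 1:** Under any tie rule, firm $i$'s supremum profit against given rival strategies is $V_i=\sup G_i$. In equilibrium, **Proposition 1(i)** holds, all $F_{ij}$ and $g_{ij}$ are continuous on $[0,r]$, and every vector in the support of firm $i$'s strategy maximizes $G_i$.

**Proof:** Call a vector *positive* if $p_j>c_j$ for all $j$. If a vector is not positive, raise each price with $p_j\le c_j$ to that of the first later shop with a positive margin, or to $r$ if there is none. The new vector is ordered and positive. Its value of $G_i$ exceeds both the profit and the value of $G_i$ of the old vector.

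A positive vector earns at most $G_i$, and exactly $G_i$ if it avoids the rivals' countably many atoms. Each $g_j$ is left-continuous, so its value of $G_i$ can be approached by scaling all prices down slightly. This proves the first claim. It also shows that equilibrium vectors are almost surely positive and maximize $G_i$.

If two firms had an atom at the same price, they would tie with positive probability. Every admissible ranking then gives some shop $(i,j)$ a rank above $j+R_i(p_{ij})$. Total expected profit would be below $\sum_iV_i$, a contradiction.

At a maximizer of $G_i$, raising $p_j$ to $p_{j+1}$ does not help, where $p_{m_i+1}=r$. Hence $p_j-c_j\ge(p_{j+1}-c_j)\,d_N/d_1$. All margins are therefore at least $\mu=(r-\max c_{ij})(d_N/d_1)^N>0$.

Suppose that firm $l$ has an atom at $x<r$. There is $\gamma>0$ such that $h_{ij}(x)-h_{ij}(p)\ge\gamma$ for all $i\ne l$, all $j$ and all $p>x$. For small $\varepsilon$, any $p\in(x,x+\varepsilon]$ with $p-c_{ij}\ge\mu$ satisfies
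$$g_{ij}(x)-g_{ij}(p)\ge\mu\gamma-\varepsilon(\kappa_{ij}+d_1)>0.$$
Lowering to $x$ all prices in $(x,x+\varepsilon]$ preserves order, so no maximizer of $G_i$ has a price there. Thus the rivals of $l$ almost surely avoid $[x,x+\varepsilon]$. Firm $l$ then increases $G_l$ by slightly raising the price of its last shop at $x$, a contradiction.

This proves **(i)** and continuity. By continuity the set of maximizers of $G_i$ is closed, so it contains the support. ∎

Fix an equilibrium. Call firm $i$ ***regular*** on an interval $I$ if, for all $j<m_i$ and all $x<z$ in $I$,
$$\frac{h_{i,j+1}(z)}{h_{ij}(z)}\ge\frac{h_{i,j+1}(x)}{h_{ij}(x)},$$
with strict inequality whenever some rival price lies in $[x,z)$ with positive probability. For such a firm, and $x<z$ in $I$ with $z>c_{j+1}$,
$$g_j(z)\ge g_j(x)\ \Longrightarrow\ g_{j+1}(z)>g_{j+1}(x).\tag{5}$$
The conclusion is immediate if $x\le c_{j+1}$, or if rivals put no mass on $[x,z)$. Otherwise $g_{j+1}/g_j$ is positive and strictly larger at $z$ than at $x$, because $(p-c_{j+1})/(p-c_j)$ is non-decreasing.

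**Lemma 2:** Let firm $i$ be regular on $[y,r]$. Then every point of $S_{ij}\cap[y,r]$ maximizes $g_{ij}$ on $[y,r]$. Moreover, if $x\in S_{i,j+1}$ and $x\ge y$, then $\max S_{ij}\le x$.

**Proof:** Let $A_j$ be the set of maximizers of $g_j$ on $[y,r]$. Its points exceed $c_j$, since $g_j(r)>0$. If $x\in A_{j+1}$, $z\in A_j$ and $x<z$, then (5) contradicts $x\in A_{j+1}$. Hence $\max A_j\le\min A_{j+1}$.

Take a vector in the support, and replace each coordinate $p_j\ge y$ by a point of $A_j$. The result is ordered. By **Lemma 1** it cannot have a higher $G_i$, so each replaced coordinate was already in $A_j$. Since $S_{ij}$ is a projection of the compact support, the first claim follows. The second follows from the order of the sets $A_j$. ∎

Call firm $l$ ***settled*** at $y\in(0,r]$ if, for some $\varepsilon>0$, every shop $k$ with $\Pr(y-\varepsilon<p_{lk}<y)>0$ satisfies $X_l(y)\ge k-1$ almost surely.

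**Lemma 3:** If all rivals of firm $i$ are settled at $y$, then $i$ is regular on $[y-\varepsilon,y]$ for some $\varepsilon>0$.

**Proof:** The events $X_l\ge k$ and $p_{lk}<p$ coincide, so for each $l\ne i$,
$$h_j=\kappa_j+E\,d_{j+Y_{il}}-\sum_kF_{lk}\,E\,\delta_{j+k-1+Y_{il}}.$$
Thus $h_j$ is a polynomial in the continuous monotone functions $F_{lk}$. The chain rule for Stieltjes integrals gives
$$d\ln\frac{h_{j+1}}{h_j}=\sum_{l\ne i}\sum_kB_{jlk}\,dF_{lk},\qquad B_{jlk}=\frac{E\,\delta_{j+k-1+Y_{il}}}{h_j}-\frac{E\,\delta_{j+k+Y_{il}}}{h_{j+1}}.\tag{6}$$
The finitely many functions $B_{jlk}$ are continuous. Just below $y$, only pairs $(l,k)$ with $X_l(y)\ge k-1$ almost surely contribute to (6). It suffices to show that $B_{jlk}(y)>0$ for these pairs.

Let $D_s=E\,d_{s+Y_{il}(y)}$. This sequence is strictly decreasing and, by **(H.1)** and Cauchy–Schwarz, strictly log-convex. Put $s=j+k-1$ and $\rho=D_{s+1}/D_s<1$. Since $j+X_l(y)\ge s$ and $\kappa_{j+1}\ge\rho\kappa_j$,
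$$h_{j+1}(y)=\kappa_{j+1}+E\,D_{j+1+X_l(y)}\ge\rho\,h_j(y).$$
Since $D_{s+2}>\rho D_{s+1}$, also $D_{s+1}-D_{s+2}<\rho(D_s-D_{s+1})$. These two inequalities give $B_{jlk}(y)>0$. ∎

**Proof of Proposition 1:** *Existence.* Simon & Zame (1990) prove the following. Let finitely many players have compact metric strategy sets, and let the payoff correspondence be bounded and upper hemicontinuous, with non-empty convex compact values. Then some Borel selection has a mixed equilibrium.

Each ranking is admissible on a closed set of prices and gives continuous profits. So the theorem applies, and some tie rule has an equilibrium. By **Lemma 1**, different firms tie with probability zero in it. Each firm therefore earns $V_i$ under the rule of section 2 as well, and no deviation earns more.

*Structure.* Take any equilibrium. Part **(i)** is in **Lemma 1**. By **Lemma 2**, it remains to show that all firms are regular on $[0,r]$.

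A firm $l$ without an atom at $r$ has $X_l(r)=m_l$, so it is settled at $r$. Suppose that firm $i$ has an atom at $r$. It is the only one, so by **Lemma 3** it is regular on some $[r-\varepsilon,r]$. If its shop $k\ge2$ has a support point $x\in(r-\varepsilon,r)$, **Lemma 2** gives $p_{i,k-1}\le x<r$ almost surely. So $i$ is settled at $r$ too. By **Lemma 3**, all firms are regular near $r$.

Let $y<r$ be the infimum of the points $y'$ such that all firms are regular on $[y',r]$. By continuity, and because there is no atom at $y$, all firms are regular on $[y,r]$.

Suppose that $y>0$. Choose $\varepsilon$ so small that each of the closed sets $S_{lk}$ that meets $(y-\varepsilon,y)$ contains $y$. For such a shop with $k\ge2$, **Lemma 2** gives $p_{l,k-1}\le y$ almost surely. There is no atom at $y$, so $X_l(y)\ge k-1$ almost surely. All firms are thus settled at $y$, and **Lemma 3** extends regularity below $y$, a contradiction. Hence $y=0$. ∎

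In particular, (5) holds on $[0,r]$ in every equilibrium.

**Proof of Proposition 2:** Suppose that the inequality fails at $p$. Let $x$ be the largest point of $[0,p]$ with $t_i(x)\ge t_l(x)-k$. Equality holds at $x$, and $t_i<t_l-k$ on $(x,p]$.

Put $j=\lfloor t_i(x)\rfloor+1\le m_i$. Then $j+k-1\le t_l(x)<j+k$, and $t_l>t_l(x)$ on $(x,p]$. By (1), shop $(l,j+k)$ exists and $x\in S_{l,j+k}$.

Choose $x'\in(x,p]$ with $t_i(x')<j$, and let $z=\min(S_{ij}\cap[x',r])$. Then $t_i(z)=t_i(x')<t_l(z)-k$.

Let $D^q$ be the linear interpolation of $s\mapsto E\,d_{s+Y_{il}(q)}$, which is strictly decreasing. Since $X_i(q)$ and $X_l(q)$ each take at most two adjacent values,
$$H(q):=E\,d_{j+k+R_l(q)}=D^q\big(j+k+t_i(q)\big),\qquad E\,d_{j+R_i(q)}=D^q\big(j+t_l(q)\big).$$
These agree at $x$, and the first is strictly larger at $z$. Define
$$\Gamma(c,\kappa)=(z-c)\big(\kappa+H(z)\big)-(x-c)\big(\kappa+H(x)\big).$$
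As $z\in S_{ij}$, we have $\Gamma(c_{ij},\kappa_{ij})>g_{ij}(z)-g_{ij}(x)\ge0$. The function $\Gamma$ is non-decreasing in both arguments, because $H(x)\ge H(z)$ and $z>x$. Evaluating it at the type of $(l,j+k)$ gives $g_{l,j+k}(z)>g_{l,j+k}(x)$. This contradicts $x\in S_{l,j+k}$. ∎

**Proof of Proposition 3:** Apply **Proposition 2** with $k=0$ in both directions. By (1), all $j$-th shops have the same distribution $F_j$, with support $S_j$. By **Proposition 1**, $\max S_j\le\min S_{j+1}$, and $F_j$ has no atom if $n_j\ge2$.

Suppose that $x<r$ lies in some $S_j$, and that no support meets an interval $(x,z)$. Then $g_{ij}$ is strictly increasing on $[x,z]$, contradicting **Proposition 1(iii)**. So the union of the supports is an interval ending at $r$. Hence $S_j=[b_{j-1},b_j]$ for some $b_0\le\dots\le b_M=r$.

If $n_j=1$, all rival prices are almost surely below $b_{j-1}$. Then $g_{ij}$ is strictly increasing on $[b_{j-1},r]$, so $S_j=\{r\}$ and (2) holds.

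If $n_j\ge2$ and $p\in S_j$, then $j+R_i(p)$ equals $U_{j-1}+1$ plus a binomial variable with parameters $n_j-1$ and $F_j(p)$. Constancy of $g_{ij}$ on $S_j$ is (3), and its values at the two endpoints give (2).

Equation (2) determines all $b_j$ and $v_j$. The left side of (3) is strictly decreasing in $F_j(p)$, so (3) determines $F_j$. Since an equilibrium exists, this is it. ∎

**Proof of Proposition 4:** If $x<r$ is in the support of one of a firm's shops, its rival has mass in every interval $(x,z)$. Otherwise that shop's $g$ would increase to the right of $x$. Also, at most one firm has an atom at $r$. Hence the union of each firm's supports is the same interval $[b,r]$, with $b<r$.

So $t_1$ and $t_2$ vanish on $[0,b]$ and are strictly increasing on $[b,r]$. By (1), the support of shop $\lfloor t_i(x)\rfloor+1$ contains a right neighborhood of any $x\in[b,r)$. That of shop $\lceil t_i(z)\rceil$ contains a left neighborhood of any $z\in(b,r]$. Moreover, $h_{ij}(p)$ is a fixed, strictly decreasing function of the rival's $t_l(p)$.

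Take a second equilibrium, marked by tildes. Suppose first that $b=\tilde b$. If the two equilibria agree up to $x\in[b,r)$, the same shops are active just to the right of $x$. Constancy of their functions $g$ determines $t_1$ and $t_2$ there. By continuity, the equilibria agree on $[0,r]$.

Suppose instead that $b<\tilde b$. Both firms have $t_i>\tilde t_i$ on $(b,\tilde b]$, and some firm has $\tilde t_l(r)=m_l\ge t_l(r)$. So there is a first $z>\tilde b$ at which $t_l(z)=\tilde t_l(z)$ for some firm $l$. For the other firm $i$,
$$j:=\lceil t_i(z)\rceil\ge k:=\lceil\tilde t_i(z)\rceil.$$
Take $x$ slightly below $z$. Then $g_{ij}(x)=g_{ij}(z)$, so repeated use of (5) gives $g_{ik}(x)\ge g_{ik}(z)$. Therefore
$$g_{ik}(x)\ge g_{ik}(z)=\tilde g_{ik}(z)=\tilde g_{ik}(x)>0.$$
This implies $t_l(x)\le\tilde t_l(x)$, contradicting the choice of $z$. ∎

**Proof of Proposition 5:** Give one firm $N-s+1\ge2$ shops, and give $s-1$ other firms one shop each. In the proposed profile the large firm's second shop charges $r$, and $g_2(r)=(r-c)d_{s+1}$. Choose $x$ with $F_1(x)=1-\varepsilon$. Since $g_1(x)=(r-c)d_s$,
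$$g_2(x)=(r-c)\,d_s\,\frac{h_2(x)}{h_1(x)}=(r-c)\,d_{s+1}\Big[1+(s-1)\,\varepsilon\Big(\frac{d_s}{d_{s+1}}-\frac{d_{s-1}}{d_s}\Big)\Big]+O(\varepsilon^2).$$
For small $\varepsilon$ this exceeds $g_2(r)$. The firm gains by moving its second shop to $x$ whenever its first shop charges less than $x$. ∎

**Proof of Proposition 6:** By (1), an integer bound on $t_l(p)$ is an almost sure bound on $X_l(p)$. This is used throughout.

**(i)** Let the new firm open the shop. Let $L$ be an old firm with $M$ shops, and put $y_j=\max g_{Lj}$. Then $y_M\ge g_{LM}(r)\ge w_M$.

For $j<M$, let $x=\min S_{L,j+1}$, so that $t_L(x)\le j$. By **Proposition 2**, $t_l(x)\le j$ for every old firm $l$. Counting the virtual shop, $j+R_L(x)\le U_j+1$. Hence
$$y_{j+1}=g_{L,j+1}(x)\le\rho_{U_j+1}\,g_{Lj}(x)\le\rho_{U_j+1}\,y_j.$$
By induction, $y_1\ge w_1$.

Now let $x=\min S_{L1}$. By **Proposition 2**, no physical shop charges less than $x$, so the new firm earns at least $(x-c_v)d_1$. Since $w_1\le y_1\le(x-c_p)e_1$, this is at least $\Delta_cd_1+\beta w_1$.

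**(ii)** Let old firm $o$ open the shop, which becomes its shop 1. Put $u_j=\max g_{o,j+1}$ for $0\le j\le m_o$. The gain is $u_0+\sum_{j=1}^{m_o}(u_j-v_j)$, so it suffices to prove
$$u_0\le\Delta_cd_1+\beta v_1,\qquad u_j\le w_j\quad(1\le j\le m_o).\tag{7}$$
If $o$ has no rival, all prices are $r$ and (7) holds with equality. Otherwise let $L$ be a largest rival, and put $y_j=\max g_{Lj}$. For every rival $l$ of $o$, **Proposition 2** gives
$$t_o\ge\min\{m_o+1,\,t_l\},\qquad t_l\ge\min\{m_l,\,t_o-1\},\qquad t_l\ge\min\{m_l,\,t_L\}.\tag{8}$$

At $z=\max S_{ij}$, either $t_i(z)\ge j$, or $z=r$ and firm $i$ has an atom there. In the second case all shops of the other firms are almost surely below $z$. Let $\chi_j=1$ if $j>m_o$, and $\chi_j=0$ otherwise. In both cases, using (8) in the first,
$$j+R_L(\max S_{Lj})\ge U_j+\chi_j,\qquad j+1+R_o(\max S_{o,j+1})\ge U_j+1.\tag{9}$$
Evaluating the next shop's $g$ at these prices gives
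$$y_{j+1}\ge\rho_{U_j+\chi_j}\,y_j\quad(j<m_L),\qquad u_{j+1}\ge\rho_{U_j+1}\,u_j\quad(1\le j<m_o).\tag{10}$$

*The rival's shops.* By (9), for $j=m_L$ we have $y_j\le(r-c_p)e_{U_j+\chi_j}$. This bound equals $w_j$ if $m_L>m_o$, and otherwise equals $v_j$ by (4). Downward induction with (10) gives $y_j\le w_j$ for $j>m_o$, and $y_j\le v_j$ for all $j\le m_L$.

*The virtual shop.* Let $x=\min S_{o1}$. By (8), no shop charges less than $x$. So $u_0=(x-c_v)d_1$ and $(x-c_p)e_1=g_{L1}(x)\le v_1$. This gives the first part of (7).

*The physical shops.* By (10), it suffices to show that $u_{m_o}\le w_{m_o}$. If $m_o\ge m_L$, this follows from (9), since $U_{m_o}=N$.

Let $m_o<m_L$. If $o$ had an atom at $r$, then $L$ would not, and (8) would give $t_o(r)=m_o+1$, a contradiction. So at $z=\max S_{o,m_o+1}$ we have $X_o(z)=m_o+1$. By (8), $X_l(z)\ge\min\{m_l,m_o\}$ for all rivals $l$. Put $Z=2m_o+1+Y_{oL}(z)$, so that $Z\ge U_{m_o}+1$. Then $u_{m_o}\le(z-c_p)E\,e_Z$, and
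$$w_{m_o+1}\ge y_{m_o+1}\ge g_{L,m_o+1}(z)=(z-c_p)\,E\,e_{Z+1}\ge\rho_{U_{m_o}+1}\,u_{m_o}.$$
Hence $u_{m_o}\le w_{m_o}$. ∎

**Proof of Corollary 1:** By **Proposition 6**, the new firm gains at least as much as the old firm from being the only one to open.

Let the old firm have $m$ physical shops. If both firms open, **Proposition 3** applies. The new firm earns $(r-c_v)d_2$, and the old firm earns that amount plus $(r-c_p)\sum_{s=3}^{m+2}e_s$. If only the new firm opens, the old firm can secure $(r-c_p)\sum_{s=2}^{m+1}e_s$ by charging $r$. So the new firm also gains more than the old firm from opening when its rival opens.

The two equilibrium conditions for the old firm to open alone therefore imply those for the new firm to open alone. ∎

**Proof of Proposition 7:** Profits are given by (4), with $e_s=d_s$.

**(i)** If a largest firm adds a shop, $v_1,\dots,v_M$ are unchanged and it gains $d_{N+1}$. If it removes one, it loses $v_M=d_N$, and $v_1,\dots,v_{M-1}$ do not fall. So $d_{N+1}\le K$, and $K\le d_N$ if $N\ge1$. Hence $N$ maximizes $W$.

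**(ii)** Put $q=1-\theta_0$, so that $\rho_s\le q$. Suppose that a second-largest firm has $m\ge2$ shops and removes one. It loses $v_m=d_{U_m}$, while each $v_j$ with $j<m$ is divided by $\rho_{U_m-1}$. Since $v_j\ge q^{-(m-j)}v_m$, its net gain is at least
$$K-v_m+v_m\,(q^{-m}-q^{-1}).$$
Equilibrium thus requires $q^{-(m-1)}<1+q<2$, and so $(m-1)\theta_0<\ln2$.

*Existence.* If $n\ge N^*$, let $N^*$ firms open one shop each. Each shop earns $d_{N^*}\ge K$. Further shops of any one firm add $d_{N^*+1},d_{N^*+2},\dots$, all below $K$.

Let $n=2$. Let $f(m)$ be the net profit of a firm with $m$ shops whose rival has at least $m$. By (4), it does not depend on the rival's size, and $f(m)-f(m-1)\le d_{2m}-K$. A firm with $m'\ge m$ shops, facing a rival with $m$, nets $f(m)+W(m+m')-W(2m)$.

Let $m$ maximize $f$. Then $2m\le N^*$, and $N^*-m$ is a best response to $m$. Conversely, since $2(N^*-m)\ge N^*$, opening more than $N^*-m$ shops against $N^*-m$ nets at most $f(N^*-m)\le f(m)$. So $m$ is a best response to $N^*-m$. ∎

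**Proof of Proposition 8:** Consider the ordering argument of section 2 and the proofs of **Propositions 1** and **4**. Outside **Lemma 3**, they use only that a shop's sales to new consumers are positive and strictly decreasing in the number of each firm's shops ranked ahead of it. In **Lemma 1**, replace $d_1$ and $d_N$ by the largest and smallest such sales.

It remains to sign the coefficient of $dF_{lk}$ in (6) at $y$, when $X_l(y)\ge k-1$ almost surely. Let $\nu$ be the distribution of $\theta$ weighted by
$$\lambda\,a_i(1-a_i)^{j-1}\prod_{l'\ne i}E\big[(1-a_{l'})^{X_{l'}(y)}\,\big|\,\theta\big],$$
and put $\varphi=a_l\big/E\big[(1-a_l)^{X_l(y)-k+1}\,\big|\,\theta\big]$. The coefficient is
$$\frac{\int\varphi\,d\nu}{h_j(y)}-\frac{\int(1-a_i)\,\varphi\,d\nu}{h_{j+1}(y)}.$$
Let $\rho=\int(1-a_i)\,d\nu\big/\int d\nu$. By **(H.2)**, $h_{j+1}(y)\ge\rho\,h_j(y)$. The function $\varphi$ is strictly increasing in $\theta$, and $1-a_i$ is strictly decreasing. Chebyshev's covariance inequality therefore gives $\int(1-a_i)\varphi\,d\nu<\rho\int\varphi\,d\nu$. So the coefficient is positive. ∎
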